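# Randomized versus deterministic algorithms for extended general mixed variational inequalities: a stretched exponential gap

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the number of operator evaluations needed to solve an extended general mixed variational inequality in $\mathbb R^n$. The operator $h$ inside the convex term is only assumed to be bi-Lipschitz, with condition number $K$, and its inverse is not available. The problem is assumed strongly monotone and Lipschitz continuous relative to $h$. Given local averages of the Jacobian determinant of $h$ within a factor $R$, we construct a linearly convergent randomized resolvent algorithm whose expected cost is polynomial in $n$, $K$, $R$ and the relative condition number. If the determinant is constant, operator values suffice and $R=1$. We then prove that, on this same subclass, every deterministic algorithm needs $2^{\Omega(\min\{n^{1/4},K^{1/5}\})}$ evaluations in the worst case merely to decrease the initial residual, even if $h$ is smooth and all its derivatives are supplied. Both results apply to the nonlinear equation $h(u)=0$.

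**Keywords** Variational inequalities · Resolvent operator · Bi-Lipschitz mappings · Randomized algorithms · Oracle complexity · Online embeddings

**Mathematics Subject Classification (2020)** Primary 47J20; Secondary 65H10 · 68Q25 · 68W20

## 1 Introduction

In a general variational inequality, introduced by Noor [18], the constraint is imposed on an image $h(u)$ of the unknown. If $h$ is a homeomorphism and the remaining operator is strongly monotone and Lipschitz continuous relative to $h$, the substitution $w=h(u)$ gives a unique solution; see also Pang and Yao [19]. This argument does not give an algorithm unless one can invert $h$. Implicit methods, such as that of He [9], likewise leave a system of nonlinear equations to be solved at each step.

Much work has therefore been devoted to iterative schemes and dynamical systems which use only forward evaluations. Balooee and Cho [3] gave both for the extended general mixed variational inequality, which involves three operators and a convex function. Their hypotheses make $I-h$ a contraction, so that $h$ is inverted by successive approximation. It is natural to ask whether forward evaluations can solve the problem efficiently when $h$ is merely well conditioned.

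The question is already unclear for the equation $h(u)=0$. Complexity bounds for Newton-type methods depend on a modulus of continuity of the derivative; see Yudin and Gasnikov [20] for recent upper and lower bounds in that setting. The exponential lower bound of Hirsch, Papadimitriou and Vavasis [10] concerns Lipschitz mappings with no bound on the inverse.

In some other problems of high dimension, the answer depends on whether random choices are allowed. The volume of a convex body can be approximated in randomized polynomial time, by Dyer, Frieze and Kannan [8], but not with polynomially many deterministic queries, by Bárány and Füredi [4]. In nonsmooth optimization, Jordan et al. [12] showed that dimension-free rates require randomization. We know of no earlier superpolynomial gap of this kind for well-conditioned equations or variational inequalities.

In this paper, we prove such a gap. Let $h:\mathbb R^n\to\mathbb R^n$ be bi-Lipschitz with condition number $K$, and suppose that local averages of its Jacobian determinant are known within a factor $R$. We show that a random search halves the residual of $h(u)=y$ with $O(Rn^7K^3)$ evaluations on average. This yields a resolvent algorithm for problems which are strongly monotone and Lipschitz continuous relative to $h$ (Theorem 5.3). No monotonicity or smoothness of $h$ is required, and for a constant determinant no information beyond operator values is needed. We then show that deterministic algorithms need $2^{\Omega(\min\{n^{1/4},K^{1/5}\})}$ evaluations, even for smooth operators with constant determinant (Theorem 7.1).

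The algorithm uses standard ideas from annealing [13]. The closest earlier result is due to Abbasi-Yadkori et al. [1], who proved rapid mixing of a random walk on sufficiently regular measure-preserving images of convex bodies. The lower bound rests on a dimension reduction for points chosen by an adversary who sees all earlier images. For general metric spaces, such online embeddings were studied by Newman and Rabinovich [17]. Our construction combines the doubling method of Bentley and Saxe [5], the separation of scales of Assouad [2] and the normal perturbations of Nash [16]. The final extension uses the two shears of Klee [14]; compare Mahabadi et al. [15].

## 2 Formulation and basic facts

Let $n\ge2$. We write $\|\cdot\|$ for Euclidean, Hilbert space and operator norms, and $\|\cdot\|_1$ for the $\ell_1$-norm. The letter $C$ denotes absolute constants which may change from line to line. Computations are in exact real arithmetic.

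Let $T,g,h:\mathbb R^n\to\mathbb R^n$, let $\rho>0$, and let $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. We seek $u\in\mathbb R^n$ such that
$$\langle \rho T(u)+h(u)-g(u),\,v-h(u)\rangle\ge\rho\varphi(h(u))-\rho\varphi(v),\quad\forall v\in\mathbb R^n.\tag{2.1}$$
With the nonexpansive resolvent $J^\rho_\varphi=(I+\rho\partial\varphi)^{-1}$, this is equivalent to $h(u)=J^\rho_\varphi(g(u)-\rho T(u))$, the equation on which [3] is based. The inequality printed in [3] has $\varphi(u)$ and test points $g(v)$; we use (2.1) so that the equivalence is exact. Put
$$F=T+\rho^{-1}(h-g).$$
Then (2.1) reads $0\in F(u)+\partial\varphi(h(u))$. If $\varphi\equiv0$ and $T=g=h$, then $F=h$ and the problem becomes
$$h(u)=0.\tag{2.2}$$

**Definition 2.1** (a) The operator $h$ is *$K$-bi-Lipschitz* if
$$\|x-x'\|\le\|h(x)-h(x')\|\le K\|x-x'\|,\quad\forall x,x'.$$
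(b) The operator $F$ is *$(\kappa,\xi)$-regular relative to $h$*, where $0<\kappa\le\xi$, if for all $x,x'$
$$\langle F(x)-F(x'),h(x)-h(x')\rangle\ge\kappa\|h(x)-h(x')\|^2,\qquad \|F(x)-F(x')\|\le\xi\|h(x)-h(x')\|.$$

The lower constant $1$ in (a) is a choice of scale. A $K$-bi-Lipschitz operator is onto, since its range is closed and, by invariance of domain, open. Its Jacobian determinant $D_h=|\det h'|$ exists almost everywhere and lies in $[1,K^n]$.

We shall use three known results.

**Lemma 2.2** (Kirszbraun's theorem) *A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.*

**Lemma 2.3** [7,11] (a) *Let $Q$ be a finite subset of a Hilbert space, $0<\varepsilon\le1$ and $k\ge C\varepsilon^{-2}\ln(|Q|+1)$. There is a map $Z:Q\to\mathbb R^k$ with*
$$(1+\varepsilon)^{-1}\|q-q'\|\le\|Z(q)-Z(q')\|\le\|q-q'\|,\quad\forall q,q'\in Q.$$
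(b) *Let $v\in\mathbb R^n$ and let $E$ be a uniformly random subspace of dimension $\lfloor n/2\rfloor$. With probability at least $1-Ce^{-n/C}$, the projections of $v$ onto $E$ and $E^\perp$ both have norm at least $\|v\|/2$.*

**Lemma 2.4** [6] *If $\mathbf z$ has independent coordinates with density $\frac12e^{-|t|}$, then $\operatorname{Var}f(\mathbf z)\le4\,\mathbb E\|\nabla f(\mathbf z)\|^2$ for every Lipschitz function $f$.*

## 3 Existence and uniqueness of the solution

We record the following standard fact in the form needed later.

**Theorem 3.1** *Let $h$ be $K$-bi-Lipschitz and let $F$ be $(\kappa,\xi)$-regular relative to $h$. Put $\gamma=\kappa/\xi^2$ and $\omega=\kappa^2/\xi^2$. Then* (2.1) *has a unique solution $u^*$, and*
$$\|J^\gamma_\varphi(h(u)-\gamma F(u))-h(u^*)\|\le\Big(1-\frac\omega2\Big)\|h(u)-h(u^*)\|,\quad\forall u.\tag{3.1}$$

*Proof* The operator $F\circ h^{-1}$ is $\kappa$-strongly monotone and $\xi$-Lipschitz. Hence $w\mapsto J^\gamma_\varphi(w-\gamma F(h^{-1}(w)))$ has Lipschitz constant at most
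$$\sqrt{1-2\gamma\kappa+\gamma^2\xi^2}=\sqrt{1-\omega}\le1-\omega/2.$$
A point $h(u)$ is fixed by this map exactly when $0\in F(u)+\partial\varphi(h(u))$. The contraction principle gives both assertions. ∎

*Remark 3.2* The hypotheses of [3, Theorem 3.2] give constants $\mu\le\psi<1$ such that $I-h$ is $\mu$-Lipschitz and $g-\rho T$ is $(\psi-\mu)$-Lipschitz. Then $h$ is bi-Lipschitz up to scale, and $F$ is regular relative to $h$ with $\rho\kappa=(1-\psi)/(1-\mu)$. Thus Theorem 3.1 covers that setting in $\mathbb R^n$.

## 4 Volume estimates and randomized resolvent schemes

For $s>0$, let $p_s(z)=(2s)^{-n}e^{-\|z\|_1/s}$. The convolution $D_h*p_\delta$ measures how much $h$ expands volume near a point at scale $\delta$.

**Definition 4.1** A *volume estimate of quality $R$* for $h$ is a measurable function $W(x,\delta)>0$ such that, for each $\delta>0$,
$$\sup_x\frac{W(x,\delta)}{(D_h*p_\delta)(x)}\le R\,\inf_x\frac{W(x,\delta)}{(D_h*p_\delta)(x)}.$$

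If $\operatorname{ess\,sup}D_h\le R\operatorname{ess\,inf}D_h$, then $W\equiv1$ has quality $R$. In particular, we may always assume that $1\le R\le K^n$.

*Example 4.2* Split $\mathbb R^n$ into two orthogonal subspaces. For any Lipschitz map $\phi$, the shear $(a,b)\mapsto(a,b+\phi(a))$ is bi-Lipschitz up to scale and preserves volume. So does the time-one map of a divergence-free Lipschitz vector field. Any composition of such maps and invertible linear maps has constant Jacobian determinant, so $W\equiv1$ has quality $1$. These operators need not be monotone or smooth, and the algorithms below do not need to know the factors.

The first algorithm is a Metropolis search which halves a residual. The absolute constant $C_0$ is fixed in the proof of Theorem 5.3.

**Algorithm 4.3** Let $x_0,y\in\mathbb R^n$ and $r=\|h(x_0)-y\|$. If $r=0$, return $x_0$. Otherwise put
$$b=2n+\ln R+4,\qquad\tau=\frac r{4b},\qquad\delta=\frac{\tau}{2n^{3/2}K\ln(2K)},$$
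$$V(x)=\|h(x)-y\|_1/\tau,\qquad w(x)=W(x,\delta)e^{-V(x)}.$$

1. Draw $x$ uniformly from $x_0+[-\delta,\delta]^n$.
2. Repeat $N=\lceil C_0Rn^7K^3\rceil$ times: draw $z$ with density $p_{\delta/n}$, and replace $x$ by $x+z$ with probability $\frac12\min\{1,w(x+z)/w(x)\}$.
3. If $\|h(x)-y\|\le r/2$, return $x$. Otherwise go to Step 1.

**Algorithm 4.4** Choose $u_0\in\mathbb R^n$. Given $u_j$, compute
$$y_j=J^\gamma_\varphi(h(u_j)-\gamma F(u_j)).$$
Starting from $u_j$, apply Algorithm 4.3 with target $y_j$ successively $\lceil\log_2(8/\omega)\rceil$ times, and call the result $u_{j+1}$.

## 5 Convergence analysis

Fix the data of Algorithm 4.3 with $r>0$. Let $\pi$ be the probability density proportional to $w$. Let $\mathbf z,\mathbf z'$ be independent with density $p_1$, and let $\nu$ be the density of
$$h^{-1}(y+\tau\mathbf z)+\delta\mathbf z'.\tag{5.1}$$
By a change of variables,
$$\nu=(2\tau)^{-n}\,(D_he^{-V})*p_\delta.\tag{5.2}$$

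**Lemma 5.1** *We have $\nu\ge e^{-1}(2\tau)^{-n}e^{-V}$. Moreover, there is $\alpha\in[(e^2R)^{-1},1]$ such that $\alpha\nu\le\pi\le e^2R\,\alpha\nu$.*

*Proof* Fix $x$, and let $z$ have density proportional to $D_h(x+z)p_\delta(z)$. This density is at most $K^np_\delta$, so $\mathbb E\,e^{\|z\|_1/(2\delta)}\le(2K)^n$. Also,
$$|V(x+z)-V(x)|\le\frac{\sqrt nK\|z\|_1}{\tau}=\frac1{n\ln(2K)}\cdot\frac{\|z\|_1}{2\delta}.$$
Since $n\ln(2K)\ge1$, Jensen's inequality gives $\mathbb E\,e^{|V(x+z)-V(x)|}\le e$. Hence $\mathbb E\,e^{V(x)-V(x+z)}\in[e^{-1},e]$, that is,
$$e^{-1}\le\frac{\nu(x)}{(2\tau)^{-n}(D_h*p_\delta)(x)\,e^{-V(x)}}\le e.$$
The first assertion follows from $D_h\ge1$. Further, $\sup(\pi/\nu)\le e^2R\inf(\pi/\nu)$. Take $\alpha=\inf(\pi/\nu)$ and use that both densities have integral one. ∎

Step 2 is a lazy Markov chain, reversible with respect to $\pi$. Its Dirichlet form is
$$\mathcal E(f)=\frac14\iint(f(x+z)-f(x))^2\,p_{\delta/n}(z)\min\{\pi(x),\pi(x+z)\}\,dz\,dx.$$

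**Lemma 5.2** *The spectral gap $\lambda$ of this chain satisfies $\lambda^{-1}\le CRn^5K^2\ln^2(2K)$.*

*Proof* Let $f$ be bounded and measurable. Put $s=\delta/(n+1)$ and
$$\mathcal D(x)=\int(f(x+z)-f(x))^2p_s(z)\,dz.$$
By (5.2), $\nu(x+z)\ge e^{-\|z\|_1/\delta}\nu(x)$. Furthermore,
$$p_{\delta/n}(z)e^{-\|z\|_1/\delta}=\Big(\frac n{n+1}\Big)^np_s(z)\ge e^{-1}p_s(z).$$
Lemma 5.1 therefore gives
$$\mathcal E(f)\ge\frac\alpha{4e}\,\mathbb E_\nu\mathcal D.\tag{5.3}$$

The function $\tilde f=f*p_s$ is continuously differentiable, and
$$\nabla\tilde f(x)=\frac1s\int(f(x+z)-f(x))\operatorname{sgn}(z)\,p_s(z)\,dz,$$
where the sign is taken coordinatewise. These signs are orthonormal in $L^2(p_s)$, so Bessel's inequality gives $\|\nabla\tilde f\|^2\le\mathcal D/s^2$. Also $(f-\tilde f)^2\le\mathcal D$. Since $h^{-1}$ is nonexpansive, Lemma 2.4 applied to (5.1) gives
$$\operatorname{Var}_\nu\tilde f\le4(\tau^2+\delta^2)\,\mathbb E_\nu\|\nabla\tilde f\|^2.$$
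As $s\le\delta\le\tau$, it follows that $\operatorname{Var}_\nu f\le18(\tau/s)^2\,\mathbb E_\nu\mathcal D$. By Lemma 5.1 and (5.3),
$$\operatorname{Var}_\pi f\le e^2R\,\alpha\operatorname{Var}_\nu f\le72e^3R(\tau/s)^2\,\mathcal E(f).$$
Bounded functions are dense in $L^2(\pi)$, and $\tau/s\le4n^{5/2}K\ln(2K)$. ∎

**Theorem 5.3** *Suppose that the hypotheses of* Theorem 3.1 *hold and that $W$ is a volume estimate of quality $R\le K^n$. Then* Algorithm 4.3 *stops after $O(Rn^7K^3)$ evaluations in expectation, and the sequence generated by* Algorithm 4.4 *satisfies, almost surely,*
$$\|u_j-u^*\|\le\|h(u_j)-h(u^*)\|\le\Big(1-\frac\omega4\Big)^j\|h(u_0)-h(u^*)\|.\tag{5.4}$$
*In particular, for $0<\eta<1$, the error $\|h(u)-h(u^*)\|$ is reduced by the factor $\eta$ with an expected number*
$$O\Big(Rn^7K^3\,\frac{\xi^2}{\kappa^2}\,\ln\frac{2\xi}\kappa\,\ln\frac2\eta\Big)$$
*of evaluations of $T$, $g$, $h$, $W$ and $J^\gamma_\varphi$.*

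*Proof* Let $B=\{x:\|h(x)-y\|>r/2\}$. Since $K\delta\le\tau$, the residual at the point (5.1) is at most $\tau(\|\mathbf z\|_1+\|\mathbf z'\|_1)$. We have $r/2=2b\tau$ and $\mathbb E\,e^{(\|\mathbf z\|_1+\|\mathbf z'\|_1)/2}=4^n$. Hence
$$\pi(B)\le e^2R\,4^ne^{-b}<\tfrac14.$$

On the cube of Step 1, $\|h(x)-y\|\le r+K\delta\sqrt n\le r+\tau$, so $V\le\sqrt n(4b+1)$. By Lemma 5.1, the initial density is at most $M\pi$, where
$$\ln M=n\ln(\tau/\delta)+\sqrt n(4b+1)+\ln R+3\le Cn^{3/2}\ln(2K).$$
After $N$ steps, the total variation distance from $\pi$ is at most $\sqrt M(1-\lambda)^N$. By Lemma 5.2, this is at most $1/4$ when $C_0$ is large enough. Each pass through Steps 1–3 thus succeeds with probability at least $1/2$, which proves the first assertion.

Put $e_j=\|h(u_j)-h(u^*)\|$. By (3.1), $\|y_j-h(u^*)\|\le(1-\omega/2)e_j$, and so $\|h(u_j)-y_j\|\le2e_j$. Therefore
$$e_{j+1}\le\Big(1-\frac\omega2\Big)e_j+\frac\omega8\cdot2e_j.$$
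This gives (5.4), and the count follows. ∎

## 6 Online embedding technique

The aim of this section is to place adaptively chosen points, one at a time, in a space of small dimension with small distortion. We write $d_Q$ for the distance to a set $Q$.

**Definition 6.1** An *online rule of length $N$ and dimension $m$* on a real Hilbert space $X$ receives $x_1,\dots,x_N\in X$ and returns vectors $y_t\in\mathbb R^m$ depending only on $x_1,\dots,x_t$. The rule *produces* a map with given properties if, for every input sequence, there is a map $f:X\to\mathbb R^m$ with these properties and with $f(x_t)=y_t$ for all $t$. The map may depend on the whole sequence.

For $x\in\mathbb R^N$ and a positive definite matrix $P$, let $\Gamma(x,P)\in L^2(\mathbb R^N)$ be the square root of the Gaussian density with mean $x$ and covariance $(4P)^{-1}$. It is a unit vector.

**Lemma 6.2** *We have*
$$\|\Gamma(x+v,P)-\Gamma(x,P)\|^2=2\big(1-e^{-\langle Pv,v\rangle/2}\big).$$
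*If $P,P'\succeq\lambda I$ with $\lambda>0$, then $\|\Gamma(x,P)-\Gamma(x,P')\|\le\|P-P'\|_{HS}/\lambda$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.*

*Proof* The identity is a Gaussian integral. Along the segment $P_t$ from $P$ to $P'$, the derivative of $\Gamma(x,P_t)$ has squared norm $\frac18\|P_t^{-1/2}(P'-P)P_t^{-1/2}\|_{HS}^2$. This gives the inequality. ∎

We first treat a single scale. Put $\theta=1/25$.

**Lemma 6.3** *For every $X$ and $l\ge0$, there is an online rule of length $2^l$ and dimension at most $C(l+1)^2$ which produces a map $f$ with $\sup\|f\|\le\sqrt{8l}$ and $\operatorname{Lip}f\le C(l+1)^{3/2}$, such that*
$$\|f(x)-f(x')\|\ge\theta\quad\text{whenever }\|x-x'\|\ge1\text{ and }d_Q(x),d_Q(x')\le\theta.$$
*Here $Q$ is the set of input points.*

*Proof* For $l=0$, take $f=0$. Suppose that the rule exists for $l$. Apply it to the first $2^l$ points, padding its answers with zeros. Let $Q_1$ be the set of these points and $f_1$ the map produced.

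On $Q_1$, viewed in its linear span, the map $q\mapsto\Gamma(q,I)$ is nonexpansive. It sends points at distance at least $1/2$ to points at distance at least $0.48$. Compose it with the map of Lemma 2.3(a) for $\varepsilon=1$, and translate one image to the origin. Then extend by Lemma 2.2 and project onto the ball of radius $2$. We obtain a nonexpansive map $H$ on $X$, with values in a space of dimension $O(l+1)$, such that $\|H\|\le2$ and
$$\|H(x)-H(x')\|\ge0.24-4\theta\ge\theta\quad\text{if }\|x-x'\|\ge1,\ \ d_{Q_1}(x),d_{Q_1}(x')\le2\theta.$$

Apply a new copy of the rule to the remaining points. They form a set $Q_2$, and the rule produces a map $f_2$. Put
$$t=\min\{d_{Q_1}/\theta,2\},\qquad\lambda=\min\{1,\max\{0,2t-2\}\},$$
$$f=\big((1-\lambda)f_1+\lambda f_2,\ t,\ \min\{1,2t\}H\big).$$
This agrees with the earlier answers on $Q_1$, and its value at each later point is available when that point arrives. Passing from $l$ to $l+1$ adds at most $8$ to the bound on $\|f\|^2$. It adds $O(\sqrt{l+1})$ to the Lipschitz bound and $O(l+1)$ to the dimension.

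Let $x,x'$ be as in the statement. If $|t(x)-t(x')|\ge1/2$, the second component separates them. Otherwise $t(x)$ and $t(x')$ both lie in one of the intervals $[0,1]$, $[1/2,2)$ and $[3/2,2]$. In the first case $f_1$ separates the points, and in the second case $H$ does. In the third case $\lambda=1$ at both points and both are within $\theta$ of $Q_2$, so $f_2$ separates them. ∎

From now on, $L$ and $a$ are positive integers, and
$$\varepsilon=\frac1{50L},\qquad\zeta=2^{-aL}.$$

**Lemma 6.4** *Let $Q_1\subset X$ be nonempty, with at most $2^L$ points, and let $d=d_{Q_1}$. There is an online rule of any prescribed length at most $2^L$, and of dimension at most $C_aL^3$, which produces a $C_aL^2$-Lipschitz map $\Xi$ vanishing on $Q_1$ with the following property. Let $Q$ consist of $Q_1$ and the input points, and let $r=\|x-x'\|>0$. Then $\|\Xi(x)-\Xi(x')\|\ge r$ whenever*
$$d_Q(x),d_Q(x')\le\varepsilon r,\qquad \varepsilon r/2\le\max\{d(x),d(x')\}\le2\zeta^{-3}r.$$
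*The constant $C_a$ depends only on $a$.*

*Proof* For each $j\in\mathbb Z$, run the rule of Lemma 6.3 with $l=L+1$. Feed it the points of $Q_1$ and then the input points, all multiplied by $2^{-j}$, and complete the sequence by repetitions. Let $f_j$ be the map produced.

Choose an $(8/\varepsilon)$-Lipschitz function $\chi$ with values in $[0,1]$ which equals $1$ on $[\varepsilon/4,4\zeta^{-3}]$ and vanishes outside $(\varepsilon/8,8\zeta^{-3})$. The maps
$$\Xi_j(x)=2^j\chi(2^{-j}d(x))f_j(2^{-j}x)$$
vanish on $Q_1$ and are $CL^{3/2}$-Lipschitz. Let $p=\lceil\log_2(64\zeta^{-3}/\varepsilon)\rceil=O(aL)$. In each residue class modulo $p$, at most one $\Xi_j$ is nonzero at any point. Hence the sum over a class is also $CL^{3/2}$-Lipschitz. The map
$$\Xi=\Big(\frac4\varepsilon d,\ \ \frac2\theta\Big(\sum_{j\equiv i\ (\mathrm{mod}\ p)}\Xi_j\Big)_{i=1}^p\Big)$$
therefore has the required dimension and Lipschitz constant.

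If $|d(x)-d(x')|\ge\varepsilon r/4$, the first component gives the lower bound. Otherwise $d(x),d(x')\in[\varepsilon r/4,2\zeta^{-3}r]$. Choose $j$ with $2^j\le r<2^{j+1}$. The cutoff equals $1$ at both points, and $\varepsilon r\le\theta2^j$. Thus $\|\Xi_j(x)-\Xi_j(x')\|\ge\theta2^j\ge\theta r/2$. ∎

For the induction we need a lower bound which also holds slightly away from the input points.

**Definition 6.5** Let $0<c\le1$. A map $\Phi$ *$c$-separates near $Q$* if
$$\|\Phi(x)-\Phi(x')\|\ge c\|x-x'\|\quad\text{whenever }d_Q(x),d_Q(x')\le c\varepsilon\|x-x'\|.$$

**Lemma 6.6** *Let $P$ be a $(1+\varepsilon)$-Lipschitz map which preserves distances on a finite set $Q$, and let $\Phi$ $c$-separate near $P(Q)$. If $r=\|x-x'\|$ and $d_Q(x),d_Q(x')\le(1-6\varepsilon)c\varepsilon r$, then*
$$\|\Phi(Px)-\Phi(Px')\|\ge(1-5\varepsilon)cr.$$

*Proof* Comparison with nearest points of $Q$ gives
$$\|Px-Px'\|\ge r-2\varepsilon r-2(1+\varepsilon)\varepsilon r\ge(1-5\varepsilon)r.$$
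The distances from $Px$ and $Px'$ to $P(Q)$ are at most $(1+\varepsilon)(1-6\varepsilon)c\varepsilon r\le c\varepsilon\|Px-Px'\|$. Now apply Definition 6.5. ∎

**Theorem 6.7** *For all sufficiently large $L$, every real Hilbert space admits an online rule of length $2^L$ and dimension at most $CL^4$ such that, with $x_0=0$ and $y_0=0$,*
$$\tfrac12\|x_s-x_t\|\le\|y_s-y_t\|\le CL^{5/2}\|x_s-x_t\|,\quad 0\le s,t\le2^L.$$

*Proof* Let $k=O(L^3)$ be large enough for Lemma 2.3(a) to apply to $2^L$ points with our $\varepsilon$. Put
$$c_l=(1-6\varepsilon)^{2l},\qquad m_l=1+l\,(k+\lceil C_aL^3\rceil),$$
$$\Lambda_0=1/\varepsilon,\qquad\Lambda_{l+1}^2=(1+3\varepsilon)^2\Lambda_l^2+C_a^2L^4.$$
The integer $a$ will be an absolute constant. For $l\le L$ we then have $c_l\ge1/2$, $m_l=O(L^4)$ and $\Lambda_l=O(L^{5/2})$. It suffices to prove the following for $0\le l\le L$.

> $(\mathrm A_l)$ On every real Hilbert space there is an online rule of length $2^l$ and dimension $m_l$ which produces a $\Lambda_l$-Lipschitz map $\Phi$ such that $\Phi(0)=0$ and $\Phi$ $c_l$-separates near $\{0,x_1,\dots,x_{2^l}\}$.

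For $l=0$, take $\Phi(x)=2\langle x,x_1\rangle/\|x_1\|$, or $\Phi=0$ if $x_1=0$. Assume $(\mathrm A_l)$ for some $l<L$. Write $c,m,\Lambda$ for its constants, and put $c'=(1-6\varepsilon)c\ge1/2$.

The idea is to use the same $m$ coordinates twice. After the first half of the input, we replace the map by one whose derivative is essentially of rank at most $k$. The second half is then handled by a perturbation of very small amplitude, almost normal to this map.

*Step 1: Reduction and conventions.* It is enough to construct the next rule on $X=\mathbb R^{2^L}$ with separation constant $c'$. Indeed, on a general Hilbert space, Gram–Schmidt orthogonalization identifies the span of the input points isometrically, and online, with a subspace of $X$. At the end, compose this identification with the orthogonal projection onto the span. Lemma 6.6 gives the constant $(1-6\varepsilon)c'=c_{l+1}$.

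We take $L$ so large that $k,m,\Lambda\le2^L$. The notation $s\lesssim t$ means $s\le2^{CL}t$, where $C$ is absolute and independent of $a$. We fix $a$ so large that each of the finitely many coefficients $\lesssim\zeta$ below is at most $\varepsilon^2/4$.

*Step 2: The first half.* Apply $(\mathrm A_l)$ to the first $2^l$ points, padding the answers with zeros. Let $\Phi_1$ be the map produced. Let $Q_1$ consist of these points and $0$, and put $d=d_{Q_1}$.

By Lemmas 2.2 and 2.3(a), there are a nonexpansive map $Z:X\to\mathbb R^k$ and a $(1+\varepsilon)$-Lipschitz map $Z^-:\mathbb R^k\to X$ such that $Z^-\circ Z$ fixes $Q_1$ pointwise. Put $Y=\Phi_1\circ Z^-$.

For an $\ell$-Lipschitz map $f$ on $\mathbb R^N$, let $f_\sigma$ be its convolution with the Gaussian of covariance $\sigma^2I$, and let $f_0=f$. Then $f_\sigma(x)$ is $\ell$-Lipschitz in $x$ and $\ell\sqrt N$-Lipschitz in $\sigma$. Differentiating the kernel shows that the derivatives of $f'_\sigma(x)$ in $x$ and $\sigma$ have norm at most $C\ell\sqrt N/\sigma$. With $\sigma=\zeta d(x)$, define
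$$G(x)=Y_\sigma(Z_\sigma(x)),\qquad M(x)=Y'_\sigma(Z_\sigma(x)),\qquad A(x)=M(x)Z'_\sigma(x).$$
The two matrices are defined for $x\notin Q_1$, and the derivatives are taken with $\sigma$ held fixed. We have
$$\|G(x)-Y(Z(x))\|\lesssim\zeta d(x),\qquad\|A(x)\|\le\|M(x)\|\le(1+\varepsilon)\Lambda.\tag{6.1}$$

Call a pair $x$, $x'=x+v$ *close* if $0<r=\|v\|\le\zeta^3d(x)$. For a close pair, the smoothing estimates give
$$\|G(x')-G(x)-A(x)v\|\lesssim\zeta r+\frac{r^2}{\zeta d(x)}\lesssim\zeta r,\tag{6.2}$$
$$\|M(x')-M(x)\|+\|A(x')-A(x)\|\lesssim\frac r{\zeta d(x)}.\tag{6.3}$$

*Step 3: The unused length.* Put $\Lambda'=(1+2\varepsilon)\Lambda$ and
$$S(x)=I-A(x)^{\mathsf T}A(x)/\Lambda'^2.$$
By (6.1), $\varepsilon I\preceq S(x)\preceq I$. With $\varrho(x)=\zeta^2d(x)$, define
$$\Theta(x)=\varrho(x)\,\Gamma\big(x,S(x)/\varrho(x)^2\big)\in L^2(X),$$
and let $\Theta=0$ on $Q_1$.

For a close pair, we pass from $\Theta(x)$ to $\Theta(x')$ in three stages, using Lemma 6.2.

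- Moving the mean gives a displacement of norm $\langle S(x)v,v\rangle^{1/2}(1+O(\zeta^2))$, since $r\le\zeta\varrho(x)$.
- Changing the matrix contributes $\lesssim\varrho(x)r/(\zeta d(x))=\zeta r$, by (6.3).
- Changing the prefactor contributes at most $\zeta^2r$.

Consequently,
$$\Big|\,\|\Theta(x')-\Theta(x)\|^2-r^2+\|A(x)v\|^2/\Lambda'^2\Big|\le\varepsilon^2r^2.\tag{6.4}$$

*Step 4: An almost normal frame.* Put $\beta=8\Lambda/\varepsilon^2$. For $x\notin Q_1$ and $e\in\mathbb R^m$, define
$$B(x)=\big(I+\beta^2M(x)M(x)^{\mathsf T}\big)^{-1/2},\qquad U(x)e=\big(B(x)e,\ \beta M(x)^{\mathsf T}B(x)e\big).$$
Then $U(x):\mathbb R^m\to\mathbb R^{m+k}$ is a linear isometry. In particular, $\|M(x)^{\mathsf T}B(x)e\|\le\|e\|/\beta$. Since $\|Z'_\sigma\|\le1$,
$$|\langle(A(x)v,0),U(x)e\rangle|\le\|v\|\,\|e\|/\beta.\tag{6.5}$$
The inverse square root is Lipschitz on symmetric matrices $\succeq I$. Hence (6.3) gives, for close pairs,
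$$\|U(x')-U(x)\|\lesssim r/(\zeta d(x)).\tag{6.6}$$

*Step 5: The second half.* Let $Q_2$ be the set of the remaining input points. As each $x_t$ arrives, feed $\Theta(x_t)$ to a new copy of the rule $(\mathrm A_l)$ on $L^2(X)$, and feed $x_t$ to the rule of Lemma 6.4. Let $\Phi_2$ and $\Xi$ be the maps produced. Define
$$\Psi(x)=(G(x),0)+U(x)\Phi_2(\Theta(x)),\qquad\Phi=(\Psi,\Xi),$$
where the second summand of $\Psi$ is taken to be zero on $Q_1$. That summand has norm at most $\Lambda\zeta^2d(x)$, so $\Psi$ is continuous. The map $\Phi$ vanishes at $0$ and agrees with the earlier answers. Its value at each later point is available when that point arrives.

For a close pair, put $e=\Phi_2(\Theta(x'))-\Phi_2(\Theta(x))$. By (6.4), $\|e\|\le2\Lambda r$. By (6.2) and (6.6),
$$\|\Psi(x')-\Psi(x)-(A(x)v,0)-U(x)e\|\lesssim\zeta r.$$
Together with (6.5), this yields
$$\Big|\,\|\Psi(x')-\Psi(x)\|^2-\|A(x)v\|^2-\|e\|^2\Big|\le\varepsilon^2r^2.\tag{6.7}$$
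Now $\|e\|\le\Lambda'\|\Theta(x')-\Theta(x)\|$. On inserting (6.4) into (6.7), the terms containing $A(x)$ cancel, and
$$\|\Psi(x')-\Psi(x)\|^2\le\big(\Lambda'^2(1+\varepsilon^2)+\varepsilon^2\big)r^2\le(1+3\varepsilon)^2\Lambda^2r^2.$$
Since $\Psi$ is continuous and $Q_1$ is finite, this local bound extends along every segment. Thus $\Psi$ is $(1+3\varepsilon)\Lambda$-Lipschitz, and $\Phi$ is $\Lambda_{l+1}$-Lipschitz.

*Step 6: Separation.* Let $Q=Q_1\cup Q_2$, $x'=x+v$ and $r=\|v\|>0$. Suppose that $d_Q(x),d_Q(x')\le c'\varepsilon r$. We may assume that $d(x)\ge d(x')$. There are three cases.

(i) Let $d(x)\le c'\varepsilon r$. Lemma 6.6 with $P=Z^-\circ Z$ gives $\|Y(Z(x))-Y(Z(x'))\|\ge(1-5\varepsilon)cr$. At both points, $\|\Psi-(Y\circ Z,0)\|\lesssim\zeta r$. Hence
$$\|\Psi(x)-\Psi(x')\|\ge\big((1-5\varepsilon)c-\varepsilon^2\big)r\ge c'r.$$

(ii) Let $c'\varepsilon r<d(x)\le2\zeta^{-3}r$. Then $\|\Xi(x)-\Xi(x')\|\ge r$ by Lemma 6.4.

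(iii) Let $d(x)>2\zeta^{-3}r$. The pair is close, and $d(x')>\zeta^{-3}r$. If $\|A(x)v\|\ge2r$, then (6.7) gives $\|\Psi(x)-\Psi(x')\|\ge r$. Otherwise, (6.4) and $\Lambda\ge1/\varepsilon$ give
$$\|\Theta(x)-\Theta(x')\|\ge(1-\varepsilon)r.$$
The points of $Q$ nearest to $x$ and $x'$ lie in $Q_2$. Each of $x,x'$ either equals its nearest point or forms a close pair with it. By (6.4), the distances from $\Theta(x)$ and $\Theta(x')$ to $\Theta(Q_2)$ are therefore at most
$$(1+\varepsilon)c'\varepsilon r\le c\varepsilon\|\Theta(x)-\Theta(x')\|.$$
The separation property of $\Phi_2$ gives $\|e\|\ge c(1-\varepsilon)r$. By (6.7),
$$\|\Psi(x)-\Psi(x')\|\ge\|e\|-\varepsilon r\ge c'r.$$

Thus $\Phi$ $c'$-separates near $Q$, and $(\mathrm A_{l+1})$ follows from Step 1. ∎

## 7 Lower bound theorem

By a *deterministic algorithm* for (2.2) we mean any procedure which chooses each query point, and finally its output, as a function of the earlier answers. No restriction is placed on the computation between queries. The answer at $x$ is the germ of $h$ at $x$, and so includes derivatives of all orders. The initial point is $0$.

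**Theorem 7.1** *There are absolute constants $c,C>0$ with the following property. Let $n,K\ge C$. For every deterministic algorithm making at most*
$$2^{c\min\{n^{1/4},\,K^{1/5}\}}$$
*queries, there is a $K$-bi-Lipschitz $C^\infty$ diffeomorphism $h$ of $\mathbb R^n$ on which the output $u$ satisfies*
$$\|h(u)\|\ge\|h(0)\|>0.$$
*The Jacobian determinant of $h$ is a constant depending only on $n$ and $K$.*

*Proof* Let $L=\lfloor c_*\min\{n^{1/4},K^{1/5}\}\rfloor$. Let $m=O(L^4)$ and $\Lambda=O(L^{5/2})$ be the dimension and the upper constant in Theorem 6.7, and put $\ell=13(4\Lambda+5)$. Choose the absolute constant $c_*$ so small that $m<n$ and $\ell^2\le K$. With $c=c_*/2$ and $C$ large, the algorithm makes fewer than $2^L$ queries. Treat its output as a further query, and complete the sequence to length $2^L$ by repetitions.

Feed the queries $x_t$ to the rule of Theorem 6.7. Including $x_0=0$ and $y_0=0$, put
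$$\hat y_t=(y_t,0,\dots,0,1)\in\mathbb R^n.$$
Answer at $x_t$ with the germ of $x\mapsto\ell(\hat y_t+x-x_t)$. Since $\|\hat y_t\|\ge1=\|\hat y_0\|$, it remains to find an operator $h$ with these germs.

By Lemma 2.3(b) and a union bound, there is a subspace $E$ such that the projections onto $E$ and $E^\perp$ retain at least half the norm of every vector $x_s-x_t$ and $\hat y_s-\hat y_t$. In the decomposition $E\oplus E^\perp$, write
$$x_t=(a_t,b_t),\qquad\hat y_t=(a'_t,b'_t),$$
and define
$$\phi(a_t)=b'_t-b_t,\qquad\psi(b'_t)=a'_t-a_t.$$
By Theorem 6.7, these maps are well defined, with Lipschitz constants at most $2(\Lambda+1)$ and $6$.

Extend each map to be constant on small balls about its data points. For sufficiently small radii, this at most doubles its Lipschitz constant. Next extend by Lemma 2.2, and convolve with a smooth probability density supported in a still smaller ball. We obtain smooth maps $\phi:E\to E^\perp$ and $\psi:E^\perp\to E$ which take the prescribed values on neighbourhoods of the data points. Their Lipschitz constants are at most $4(\Lambda+1)$ and $12$. Put
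$$h_0(a,b)=\big(a+\psi(b+\phi(a)),\ b+\phi(a)\big).$$
This is a composition of two shears. Hence $\det h_0'\equiv1$, and both $h_0$ and $h_0^{-1}$ are $\ell$-Lipschitz. Near $x_t$, it equals $x\mapsto\hat y_t+x-x_t$. Therefore $h=\ell h_0$ is $\ell^2$-bi-Lipschitz, has Jacobian determinant $\ell^n$, and reproduces all the answers. ∎

Equation (2.2) is the case $F=h$, $\varphi\equiv0$, $\kappa=\xi=1$ of problem (2.1). Theorems 5.3 and 7.1 thus give the following separation.

**Corollary 7.2** *Consider* (2.2) *on the class of $n^2$-bi-Lipschitz operators on $\mathbb R^n$ with constant Jacobian determinant. For $0<\eta<1$, a randomized algorithm using only values of $h$ finds $u$ with $\|h(u)\|\le\eta\|h(0)\|$ after $O(n^{13}\ln(2/\eta))$ evaluations in expectation. Every deterministic algorithm with this guarantee needs $2^{\Omega(n^{1/4})}$ evaluations in the worst case.*

*Remark 7.3* Theorem 7.1 applies to the forward-evaluation scheme of [3, Algorithm 4.10], to Newton-type methods, and to every deterministic discretization of a resolvent dynamical system, provided that evaluations spent on inner problems are counted. It does not conflict with the usual bounds for Newton's method, because the second derivative of $h$ is not controlled.

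## 8 Summary and conclusion

We have studied extended general mixed variational inequalities in $\mathbb R^n$ under the hypotheses which give a unique solution: a bi-Lipschitz operator $h$, and strong monotonicity and Lipschitz continuity relative to it. Given a volume estimate of polynomial quality, a randomized resolvent algorithm solves these problems at polynomial expected cost. Deterministic algorithms need a stretched exponential number of evaluations even when the volume distortion is a known constant. Thus, on this class, efficient solution by forward evaluations is possible and requires randomness.

Two restrictions should be kept in mind. Our lower bound is stretched exponential in $n$ only when $K$ grows at least like a power of $n$. Our upper bound is polynomial only when $R$ is, and we make no claim about the optimal randomized complexity without volume information. We have not tried to optimize the exponents.
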